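# The Price of Learning Sample Importance: From Pointwise to Functional Multipliers in Everywhere Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In everywhere learning, the empirical dual problem assigns multipliers only to the training samples, whereas a learned multiplier function also scores unseen ones. We determine how much additional data such a function requires. Suppose that the pointwise dual on $k$ samples certifies some value with probability $1/2$. Learning a function that certifies the same value on the data distribution, up to $\epsilon$, takes order $k^2/\epsilon^2$ samples in the worst case. If the objective is strongly convex in a norm that controls the constraints in $L_p$, $2\le p\le\infty$, it takes order $k^{1+2/p}/\epsilon$. The lower bounds hold up to constants for multipliers bounded by $O(k)$, and up to a factor $k^{o(1)}$ for arbitrary multipliers. They hold even when $k$ samples recover the primal solution exactly. A single estimator attains all these rates, with no complexity assumption on the primal or the dual class.

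## 1 Introduction

Everywhere learning imposes requirements at almost every point of the data distribution, so its dual variables are functions (Boero et al., 2026a). Boero, Nixon and Ribeiro (2026b) learn these functions within a parametric class, an approach also studied for heavily constrained problems by Narasimhan et al. (2020). Their Theorem 2 shows that the learned multiplier is an approximate subgradient of the perturbation function. Its error depends on the approximation power, magnitude and complexity of the dual class, and on the complexity of the primal class. We ask how far this guarantee can be improved. Could a better class or algorithm perform as well on the distribution as independent pointwise multipliers do on the sample?

- **(C1)** We prove that every method may need nearly quadratically more samples than the pointwise dual.

This holds under the structural assumptions of Boero et al. (2026b), with absolute constants. Boero et al. (2026a) showed that uniform convergence alone gives no distribution-free rate for the constrained problem. In our examples that problem is solved exactly, and only the multiplier function is hard to learn.

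- **(C2)** We give an estimator for which quadratically many samples always suffice.

The estimator inserts the query point into subsamples and averages the multipliers it receives. It needs neither convexity, nor uniform convergence, nor the existence of an optimal multiplier.

- **(C3)** We determine how curvature lowers the exponent, from $2$ in the prediction norm to $1$ in the uniform norm.

Treating a new point as exchangeable with the training points is a known device (Haussler et al., 1994; Kesselheim et al., 2014). So are subsample averaging (Hoeffding, 1948; Breiman, 1996) and valuing a point by inserting it into random datasets (Ghorbani et al., 2020). Le et al. (2026) obtain minimax rates for a finite vector of multipliers shared across integer programs. To our knowledge, the sample cost of passing from pointwise to functional multipliers has not been characterized before.

## 2 Everywhere Learning

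Let $\mathcal H$ be a class of predictors, let $R(f)=\mathbb E_{\mathcal D_0}[\ell_0(f,z)]$ be the objective, and let $\mathcal D$ be an unknown distribution on $\mathcal Z$. For a bounded measurable perturbation $u$, define

$$
P(u)=\inf_{f\in\mathcal H}\{R(f):\ \ell(f,z)\le u(z)\quad\mathcal D\text{-a.e.}\}.
$$

The everywhere learning problem has value $P^\star=P(0)$.

**Assumption 1 (Boundedness and strict feasibility).** We have $0\le R\le B$ and $|\ell|\le B$. Some $\bar f\in\mathcal H$ satisfies $\ell(\bar f,z)\le-s<0$ almost everywhere. We write $M=B/s\ge1$.

A *learner* knows $(\mathcal H,R,\ell)$, receives $N$ independent samples from $\mathcal D$, and returns a multiplier $\hat\lambda\in L_1^+(\mathcal D)$. It may be randomized. Knowing $R$ only strengthens the lower bound, and Section 3.2 removes this convention from the upper bound.

We assume that Lagrangian minima are attained and measurable in the samples, and we ignore null sets. Norms $\|\cdot\|_p$ refer to $L_p(\mathcal D)$. The letters $c,C$ denote positive absolute constants.

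### 2.1 Sensitivity of a multiplier function

The dual function is

$$
g(\lambda)=\min_{f\in\mathcal H}\{R(f)+\mathbb E_{\mathcal D}[\lambda(z)\ell(f,z)]\}.
$$

The *sensitivity error* $\mathcal E(\lambda)$ is the smallest number such that

$$
P(u)\ge P^\star-\mathbb E_{\mathcal D}[\lambda u]-\mathcal E(\lambda)\qquad\text{for every }u.
$$

This is the quantity bounded in Theorem 2 of Boero et al. (2026b). It has a classical description.

**Lemma 1 (Sensitivity error).** For every $\lambda\in L_1^+(\mathcal D)$, $\mathcal E(\lambda)=P^\star-g(\lambda)\ge0$.

*Proof.* Weak duality gives $P(u)+\mathbb E_{\mathcal D}[\lambda u]\ge g(\lambda)$ for every $u$. Equality holds at $u=\ell(f,\cdot)$ when $f$ minimizes the Lagrangian. ∎

### 2.2 Pointwise empirical dual problem

For a sample $T=(z_1,\dots,z_k)\sim\mathcal D^k$, define

$$
\widehat D(T)=\max_{w\in\mathbb R_+^k}\ \min_{f\in\mathcal H}\Big\{R(f)+\sum_{i=1}^k w_i\,\ell(f,z_i)\Big\}.
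$$

The usual pointwise multipliers are $kw_i$. The inner minimum is concave and continuous in $w$, nonnegative at $w=0$, and at most $B-s\sum_iw_i$. Hence maximizers exist and satisfy $\sum_iw_i\le M$. Let $w^\star(T)$ be the maximizer of least Euclidean norm. It is unique, so permuting the sample permutes its coordinates.

Our benchmark is the median value

$$
V_k=\max\{v:\ \mathbb P(\widehat D(T)\ge v)\ge1/2\}\le P^\star .
$$

Every parametric empirical dual problem restricts the maximization over $w$. Therefore $V_k$ is at least the median training value of every dual class on $k$ samples.

## 3 Sample Complexity of Functional Multipliers

We ask how many samples are needed to guarantee

$$
\mathbb E\,g(\hat\lambda)\ge V_k-\epsilon. \tag{1}
$$

By Lemma 1, this says that the expected sensitivity error exceeds the in-sample gap $P^\star-V_k$ by at most $\epsilon$. The answer depends on the norm in which the problem is curved.

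**Assumption 2 ($L_p$ curvature).** The class $\mathcal H$ and the losses $\ell(\cdot,z)$ are convex. For some norm $\|\cdot\|$, the objective $R$ is $\mu$-strongly convex and

$$
\|\ell(f,\cdot)-\ell(f',\cdot)\|_p\le L\|f-f'\|,\qquad L^2/\mu\le\kappa .
$$

The case $p=2$ covers losses that are strongly convex and Lipschitz in the prediction, when $\mathcal D_0$ and $\mathcal D$ share their input marginal. The case $p=\infty$ covers a ridge objective with constraints that are convex and uniformly Lipschitz in the parameters.

For $p\in[2,\infty]$ and $\kappa\in[2,\infty]$, let $\mathcal P_{p,\kappa}$ be the set of problems satisfying Assumption 2, and Assumption 1 with $B=3$ and $s=1$. The value $\kappa=\infty$ means that Assumption 2 is dropped. We show that the sample complexity of (1) is governed by

$$
\Psi=\min\Big\{\frac{k^2}{\epsilon^2},\ \frac{\kappa\,k^{1+2/p}}{\epsilon}\Big\}.
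$$

### 3.1 Lower bound for every learner

The hard problems ask for prediction intervals of a common radius that cover every label. The inputs are $x\in\{0,1,\dots,n\}$. A predictor $f(x)=(r,v_x)$ has a radius $r\in[0,2]$ and centers $v_x\in[-1,1]$, with $v_0=0$. Set

$$
R(f)=\frac{r^2}2+\frac\beta2\sum_{x=1}^n v_x^2,\qquad \ell(f,(x,y))=|y-v_x|-r. \tag{2}
$$

Let $\alpha=32/k$, and take $\beta>0$ and $n\ge1$ with $n\alpha\le1$ and $n\beta\le1$. For $\theta\in\mathbb R^n$, define the odds $o_x=e^{\theta_x}/(2n)$ and

$$
\mathcal D(x,1)=\frac{\alpha}{1+o_x},\qquad \mathcal D(x,-1)=\frac{\alpha o_x}{1+o_x},\qquad \mathcal D(0,0)=1-n\alpha. \tag{3}
$$

Only $\theta$ is unknown.

**Theorem 1 (Lower bound).** There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all $k\ge32$, $p\in[2,\infty]$, $\kappa\in[2,\infty]$ and $0<\epsilon\le\epsilon_0$.

1. If $N\le c\,e^{-C\epsilon\sqrt{\log k}}\,\Psi$, then for every learner some problem in $\mathcal P_{p,\kappa}$ of the form (2)–(3) satisfies
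$$
\mathbb P\big(\widehat D(T)=P^\star\big)\ge\tfrac56,\qquad \mathbb P\big(\mathcal E(\hat\lambda)\ge2\epsilon\big)\ge\tfrac23 .
$$
In particular, (1) fails.
2. Fix $A\ge1$. If the learner always satisfies $\hat\lambda\le Ak$, the same conclusion holds for all $N\le c\Psi$, provided $\epsilon$ is below a positive constant depending only on $A$.

These problems have zero duality gap and an optimal multiplier bounded by $k/8$.

*Proof.* See Appendix A.1. ∎

The pointwise dual is exact as soon as one input appears with both labels. A multiplier function must instead balance the two labels under $\mathcal D$, which requires their odds. Estimating the odds at a given input to relative accuracy $\sigma$ takes about $nk/\sigma^2$ samples, and $n$ can be of order $k$.

The main difficulty is that an unbounded learner can put all its weight on the one input where its sample is most informative. A lower bound on the average input is therefore not enough. We use a Gaussian prior on the log-odds, under which an unusually large count moves the posterior but barely narrows it.

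**Corollary 1 (Exact primal recovery without sensitivity).** As $k\to\infty$, there is $N=k^{2-o(1)}$ such that every learner has $\mathcal E(\hat\lambda)\ge2\epsilon_0$, with probability at least $2/3$, on some problem with the following properties.

- The class $\mathcal H$ is convex, the Slater margin is $1$, and the duality gap is zero.
- Both losses are convex and $3$-Lipschitz in the prediction, and $\ell_0$ is $1$-strongly convex.
- The expected uniform-convergence error of $\ell$ on $N$ samples is at most $N^{-1/4+o(1)}$.
- With probability at least $1-6^{-\lfloor N/k\rfloor}$, imposing the $N$ sampled constraints returns the exact statistical solution, and their pointwise dual has value $P^\star$.

*Proof.* See Appendix A.1. ∎

Thus no choice of dual class makes the bound of Boero et al. (2026b) small on this family at that sample size. A sharper analysis or a different training method cannot do so either.

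### 3.2 A matching estimator

Call $w:\mathcal Z^k\to\mathbb R_+^k$ a *weighting rule* if it is permutation equivariant and $\sum_iw_i\le M$. Given a block $Y=(z_1,\dots,z_{2k})\sim\mathcal D^{2k}$, define

$$
\lambda_Y(z)=\binom{2k}{k-1}^{-1}\sum_{I\subset[2k],\ |I|=k-1}k\,w_k(z_I,z),\qquad \bar\lambda=\mathbb E_Y\lambda_Y. \tag{4}
$$

So $\lambda_Y(z)$ is the average multiplier that $z$ receives when it joins $k-1$ points of the block.

**Lemma 2 (Insertion).** For every weighting rule and every bounded measurable $\varphi$,

$$
\mathbb E_{\mathcal D}[\bar\lambda\varphi]=\mathbb E_T\sum_{i=1}^kw_i(T)\varphi(z_i). \tag{5}
$$

Moreover, for $p\in[2,\infty]$ and $1/p+1/q=1$,

$$
\mathbb E\|\lambda_Y\|_q^2\le2M^2k^{2/p}. \tag{6}
$$

*Proof.* See Appendix A.2. ∎

Identity (5) transfers an in-sample certificate to the distribution, for all predictors at once. Bound (6) controls the fluctuations, even if the rule is unstable.

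Let $N\ge4k$ and $m=\lfloor N/(4k)\rfloor$. The estimator uses three disjoint parts of the data.

1. Compute $\widehat D$ on $m$ samples of size $k$. Let $\widehat V$ be the $\lceil m/4\rceil$-th largest value.
2. On $m$ further samples of size $k$, let $\hat\rho$ be the fraction with $\widehat D\ge\widehat V$. Set $\hat\gamma=1/\max\{\hat\rho,1/16\}$.
3. Apply (4) to $m$ blocks $Y_1,\dots,Y_m$, using the rule $w(T)=w^\star(T)\,\mathbf 1\{\widehat D(T)\ge\widehat V\}$. Return $\hat\lambda=\frac{\hat\gamma}{m}\sum_j\lambda_{Y_j}$.

**Theorem 2 (Upper bound).** Under Assumption 1, this estimator satisfies $0\le\hat\lambda\le16Mk$ and

$$
\mathbb E\,\mathcal E(\hat\lambda)\le P^\star-V_k+C\,BM\frac{k}{\sqrt N}.
$$

If Assumption 2 also holds for some $p\in[2,\infty]$, then

$$
\mathbb E\,\mathcal E(\hat\lambda)\le P^\star-V_k+C\big(BM+\kappa M^2k^{2/p}\big)\frac kN .
$$

If the estimator uses an independent estimate $\widehat R:\mathcal H\to[0,B]$ with $\sup_f|\widehat R-R|\le\zeta_0$ in place of $R$, both bounds increase by at most $2\zeta_0$.

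*Proof.* See Appendix A.3. ∎

The estimator does not need to know $p$, $\kappa$ or $M$. Since $V_k$ dominates every parametric training value, any guarantee on such a value becomes a sensitivity guarantee with no dual complexity term. The cost is the larger sample. For constant $\kappa$, Theorems 1 and 2 give the following rates.

| Curvature | Samples needed to match $k$ pointwise multipliers |
|---|---|
| None | $k^2/\epsilon^2$ |
| $L_2$ | $k^2/\epsilon$ |
| $L_p$, $2<p<\infty$ | $k^{1+2/p}/\epsilon$ |
| $L_\infty$ | $k/\epsilon$ |

Precisely, for all sufficiently small $\epsilon$, the sample complexity of (1) on $\mathcal P_{p,\kappa}$ is $\Theta(\Psi)$ among learners bounded by $48k$. Among all learners it is $\Theta(\Psi)$ when also $\epsilon\le1/\sqrt{\log k}$. For larger $\epsilon$ it is determined up to a factor $e^{O(\sqrt{\log k})}$, and we leave open whether unbounded learners can gain this factor.

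## References

- I. Boero, I. Hounie, L. F. O. Chamon and A. Ribeiro. Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557, 2026a.
- I. Boero, J. Nixon and A. Ribeiro. Learning samples importance: Parameterizing dual variables in everywhere learning. arXiv:2609.36310, 2026b.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- A. Ghorbani, M. P. Kim and J. Zou. A distributional framework for data valuation. *ICML*, 2020.
- D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.
- T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *STOC*, 2014.
- T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven Lagrangian relaxation for mixed integer linear programming. *ICML*, 2026.
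- H. Narasimhan, A. Cotter, Y. Zhou, S. Wang and W. Guo. Approximate heavily-constrained learning with Lagrange multiplier models. *NeurIPS*, 2020.

## Appendix A: Theoretical Results

### A.1 Proofs of Theorem 1 and Corollary 1

**The assumptions.** In (2) we have $0\le R\le5/2$ and $|\ell|\le2$. The predictor $r=2$, $v=0$ has margin $1$, so Assumption 1 holds.

The objective is $1$-strongly convex for the norm $\|f\|^2=r^2+\beta\sum_xv_x^2$. Since $p\ge2$,

$$
\|\ell(f,\cdot)-\ell(f',\cdot)\|_p\le|r-r'|+\alpha^{1/p}\Big(\sum_x(v_x-v_x')^2\Big)^{1/2}.
$$

By Cauchy–Schwarz, Assumption 2 holds with

$$
\kappa=1+\alpha^{2/p}/\beta. \tag{7}
$$

Feasibility means $r\ge1+|v_x|$ for all $x\in[n]$. The solution is therefore $r=1$, $v=0$, and $P^\star=1/2$.

**The dual function.** Given $\lambda\ge0$, define for $x\in[n]$

$$
a_x=\lambda(x,1)\mathcal D(x,1),\qquad b_x=\lambda(x,-1)\mathcal D(x,-1).
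$$

Let $W=\sum_x(a_x+b_x)$ be the total mass and $\Delta=\sum_x|a_x-b_x|$ the imbalance. The Lagrangian equals

$$
R(f)+(1-r)W-\sum_x(a_x-b_x)v_x-r\,\lambda(0,0)\mathcal D(0,0). \tag{8}
$$

Fix $\tau\in[0,1]$. Evaluate (8) at $r=0$, $v=0$, and at $r=1$, $v_x=\tau\operatorname{sign}(a_x-b_x)$. Lemma 1 gives

$$
\mathcal E(\lambda)\ge\max\Big\{\frac12-W,\ \tau\Delta-\frac{n\beta\tau^2}2\Big\}. \tag{9}
$$

**The prior.** Draw the $\theta_x$ independently from $\mathcal N(0,\sigma^2)$, where $0<\sigma\le1/10$. Call $\theta$ *regular* if

$$
\max_x\theta_x\le\log(2n)\qquad\text{and}\qquad\frac1n\sum_x\theta_x\ge-\log2.
$$

Markov's inequality with exponent $10$ shows that $\theta$ fails to be regular with probability at most $e^{1/2}\big(n(2n)^{-10}+2^{-10}\big)<0.01$.

Suppose $\theta$ is regular. Then $o_x\le1$, and Jensen's inequality gives $\sum_xo_x\ge1/4$. Hence

$$
\mathcal D(x,1)\ge16/k,\qquad \eta:=\sum_x\mathcal D(x,-1)\ge4/k.
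$$

The first $\lceil k/2\rceil$ points of $T$ contain some $(x,-1)$ with probability at least $1-e^{-2}$. Given this, the remaining points, of which there are at least $k/3$, contain the matching $(x,1)$ with probability at least $1-e^{-16/3}$. The product exceeds $5/6$.

On this event, weights $1/2$ on the two points give the Lagrangian $R(f)+1-r$, whose minimum is $1/2$. Thus $\widehat D(T)=P^\star$. The two constraints also force $r\ge1$, so the sampled primal problem has the unique solution $r=1$, $v=0$.

Now let $\lambda^\star(x,-1)=1/(2\eta)$, $\lambda^\star(x,1)=o_x/(2\eta)$ and $\lambda^\star(0,0)=0$. This multiplier has $a_x=b_x$ and $W=1$, so (8) gives $g(\lambda^\star)=P^\star$. It is bounded by $k/8$.

**Lemma 3 (Unavoidable imbalance).** Let $0\le h\le\log n$ and

$$
N\le\frac{n}{20\alpha\sigma^2}\,e^{-\sigma\sqrt{2h}}. \tag{10}
$$

There is a set $G\subseteq[n]$, determined by the $N$ samples, with the following properties under the prior.

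(a) For each $x\in[n]$, $\mathbb P(x\notin G)\le2e^{-h-1/(2\sigma^2)}$.

(b) For every learner, with probability at least $0.74$, $\theta$ is regular and $\hat\lambda$ satisfies

$$
W\le\frac{201}{\sigma}\Delta+2\sum_{x\notin G}b_x .
$$

*Proof.* Let $N_x$ count the samples with input $x$, and let $J_x$ count those equal to $(x,-1)$. Define

$$
J=\big\lceil\sigma^{-2}+\sigma^{-1}\sqrt{2h}\big\rceil,\qquad K=2n\sigma^{-2}e^{-J\sigma^2},\qquad G=\{x:N_x\le K,\ J_x\le J\}.
$$

*1) Counts.* We have $J\sigma^2\le1.01+\sigma\sqrt{2h}$, so (10) implies $N\alpha\le e^{-2}K$. Using $\sigma\sqrt{2h}\le\sigma^2+h/2$ and $n\ge e^h$, we also obtain

$$
K\ge2e^{-1.02}\sigma^{-2}e^{h/2}\ge h+\frac1{2\sigma^2}.
$$

Since $\mathbb Ee^{2N_x}\le\exp(e^2N\alpha)\le e^K$, Markov's inequality gives $\mathbb P(N_x>K)\le e^{-K}$. A union bound over sets of $J$ samples, together with $J\ge\sigma^{-2}$, gives

$$
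\mathbb P(J_x\ge J)\le\binom NJ\mathbb E(\alpha o_x)^J\le\Big(\frac{eN\alpha}{2nJ}\Big)^Je^{J^2\sigma^2/2}\le e^{-J^2\sigma^2/2}.
$$

Because $J^2\sigma^2/2\ge h+1/(2\sigma^2)$, part (a) follows.

*2) The posterior.* The likelihood factorizes over inputs. Given the sample, $\theta_x$ has density proportional to $e^{-U}$, where

$$
U(t)=\frac{t^2}{2\sigma^2}-J_xt+N_x\log\Big(1+\frac{e^t}{2n}\Big).
$$

Let $x\in G$, and let $t_0$ minimize the convex function $U$. The equation $U'(t_0)=0$ gives $t_0\le J\sigma^2$. For $t\le t_0$ we therefore have

$$
U''(t)\le\sigma^{-2}+\frac{Ke^{J\sigma^2}}{2n}=2\sigma^{-2},
$$

and so $U(t)-U(t_0)\le(t-t_0)^2/\sigma^2$. Integrating over $t\le t_0$ yields $\int e^{-U}\ge e^{-U(t_0)}\sigma\sqrt\pi/2$. The posterior density is thus at most $2/(\sigma\sqrt\pi)\le5/(4\sigma)$ everywhere.

*3) The learner's weights.* Condition on the sample and on the learner's randomness. The numbers $\omega_x=\alpha\hat\lambda(x,1)$ and $\Omega=\sum_{x\in G}\omega_x$ are then fixed.

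If $\omega_x>0$, we can write $b_x/a_x=e^{\theta_x-\hat\theta_x}$ for a fixed $\hat\theta_x\in(-\infty,\infty]$. Call such an $x$ *balanced* if $|\theta_x-\hat\theta_x|\le\sigma/20$. By step 2, each $x\in G$ is balanced with conditional probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the unbalanced inputs in $G$ have total weight $\sum\omega_x\ge\Omega/2$.

An unbalanced input satisfies $|a_x-b_x|\ge(1-e^{-\sigma/20})a_x\ge\sigma a_x/25$. If $\theta$ is regular, then $\omega_x/2\le a_x\le\omega_x$. Hence, with unconditional probability at least $0.74$, $\theta$ is regular and $\Delta\ge\sigma\Omega/100$. Finally, the identity $a+b=|a-b|+2\min\{a,b\}$ gives

$$
W\le\Delta+2\Omega+2\sum_{x\notin G}b_x,
$$

which proves (b). ∎

**Proof of Theorem 1.** If $\kappa=\infty$, replace it by $k/\epsilon$. This shrinks the problem class and leaves $\Psi$ unchanged. Choose

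$$
\beta=\frac{\alpha^{2/p}}{\kappa-1},\qquad n=\max\Big\{1,\Big\lfloor\min\Big\{\frac\epsilon\beta,\frac1\alpha\Big\}\Big\rfloor\Big\},
$$

$$
\tau=\min\{1,\sqrt{\epsilon/\beta}\},\qquad\sigma=3000\,\epsilon/\tau .
$$

Then (7) holds, $n\alpha\le1$, and $n\beta\le1$. Also $\sigma\le3000\sqrt\epsilon\le1/10$ when $\epsilon_0$ is small. Considering separately the cases $\epsilon\ge\beta$ and $\epsilon<\beta$ gives

$$
n\beta\tau^2\le\epsilon,\qquad n\tau^2\ge\tfrac12\min\{\epsilon/\beta,\,1/\alpha\}.
$$

Consequently,

$$
\frac{n}{20\alpha\sigma^2}\ge c\min\Big\{\frac1{\alpha\beta\epsilon},\frac1{\alpha^2\epsilon^2}\Big\}\ge c'\,\Psi
$$

for an absolute constant $c'>0$.

For part 1, take $h=\log n$. Either $n=1$ or $\tau=1$, so $\sigma\sqrt{2h}\le C\epsilon\sqrt{\log k}$. The hypothesis on $N$ therefore implies (10). By Lemma 3(a), $G=[n]$ with probability at least $1-2e^{-50}$.

For part 2, take $h=0$, so that (10) again holds. The cap gives $b_x\le16Ae^{\theta_x}/n$. By Cauchy–Schwarz and Lemma 3(a),

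$$
\mathbb E\sum_{x\notin G}b_x\le16\sqrt2\,A\,e^{\sigma^2-1/(4\sigma^2)}.
$$

This is at most $1/1600$ when $\epsilon$ is small enough in terms of $A$.

In both parts, $\sum_{x\notin G}b_x\le1/16$ with probability at least $0.99$. By Lemma 3(b), with probability at least $0.73$, $\theta$ is regular and

$$
W\le201\Delta/\sigma+1/8.
$$

If $W\le3/8$, then (9) gives $\mathcal E(\hat\lambda)\ge1/8\ge2\epsilon$. Otherwise $\Delta\ge\sigma/1000$, and (9) gives $\mathcal E(\hat\lambda)\ge3\epsilon-\epsilon/2\ge2\epsilon$.

Averaging over the prior, some regular $\theta$ has $\mathbb P(\mathcal E(\hat\lambda)\ge2\epsilon)\ge2/3$. For this $\theta$ we have $V_k=P^\star$. Since $\mathcal E\ge0$, it follows that $\mathbb Eg(\hat\lambda)\le V_k-4\epsilon/3$. ∎

**Proof of Corollary 1.** Apply Theorem 1(1) with $p=\kappa=2$, $\epsilon=\epsilon_0$, and the largest admissible $N$. Then $\beta=\alpha$, so $R$ is the mean of $\ell_0=\frac12(r^2+v_x^2)$ under the known input marginal. The first two properties follow from (2) and the facts above.

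Let $\widehat{\mathcal D}$ be the empirical distribution. The uniform-convergence error is at most $2\sum_z|\widehat{\mathcal D}(z)-\mathcal D(z)|$. Its mean is at most $2\sqrt{(2n+1)/N}\le2\sqrt{k/N}=N^{-1/4+o(1)}$.

For the last property, split the sample into $\lfloor N/k\rfloor$ independent groups of size $k$. Each contains an input with both labels with probability at least $5/6$. ∎

### A.2 Proof of Lemma 2

By (4), the left side of (5) equals $k\,\mathbb E[w_k(T)\varphi(z_k)]$. Exchangeability gives (5). In particular, $\|\bar\lambda\|_1\le M$.

**The $L_2$ bound.** Jensen's inequality and exchangeability give

$$
\mathbb E\|\lambda_Y\|_2^2\le k^2\,\mathbb Ew_k(T)^2=k\,\mathbb E\sum_iw_i(T)^2\le kM^2 .
$$

**The $L_1$ bound.** Let $Q_I=k\int w_k(z_I,z)\,d\mathcal D(z)$. Then $\|\lambda_Y\|_1$ is the average of the $Q_I$, and $\mathbb EQ_I\le M$.

Fix $I,I'$ and put $d=|I\setminus I'|$. Given $z_{I'}$, the $d$ points indexed by $I\setminus I'$ and the query point $z$ are exchangeable. Their weights in $w(z_I,z)$ sum to at most $M$. Therefore

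$$
\mathbb E[Q_I\mid z_{I'}]\le\frac{kM}{d+1},\qquad\text{and hence}\qquad \mathbb E[Q_IQ_{I'}]\le\frac{kM^2}{d+1}.
$$

For fixed $I'$, exactly $\binom{k+1}d\binom{k-1}{k-1-d}$ sets $I$ have a given value of $d$. We use $\frac1{d+1}\binom{k+1}d=\frac1{k+2}\binom{k+2}{d+1}$ and Vandermonde's identity to obtain

$$
\mathbb E\|\lambda_Y\|_1^2\le\frac{kM^2}{k+2}\binom{2k+1}{k}\binom{2k}{k-1}^{-1}=\frac{2k+1}{k+2}\,M^2\le2M^2 .
$$

**Interpolation.** Hölder's inequality gives $\|\lambda\|_q\le\|\lambda\|_1^{1-2/p}\|\lambda\|_2^{2/p}$. Applying it again to the expectation over $Y$,

$$
\mathbb E\|\lambda_Y\|_q^2\le(2M^2)^{1-2/p}(kM^2)^{2/p}\le2M^2k^{2/p}.\qquad∎
$$

### A.3 Proof of Theorem 2

We first bound the cost of random fluctuations in a multiplier. The second inequality below uses the standard fact that strong convexity makes the dual function smooth.

**Lemma 4 (Cost of fluctuations).** Let $\lambda^{(0)},\dots,\lambda^{(t)}$ be a martingale of uniformly bounded nonnegative multipliers, with $\lambda^{(0)}$ deterministic and increments $\xi_j$. Under Assumption 1,

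$$
g(\lambda^{(0)})-\mathbb Eg(\lambda^{(t)})\le B\Big(\sum_j\mathbb E\|\xi_j\|_2^2\Big)^{1/2}.
$$

If Assumption 2 also holds, the left side is at most $\frac\kappa2\sum_j\mathbb E\|\xi_j\|_q^2$.

*Proof.* We have $|g(\lambda)-g(\lambda')|\le B\|\lambda-\lambda'\|_1\le B\|\lambda-\lambda'\|_2$. The first bound follows from the orthogonality of martingale increments.

For the second, let $f_\lambda$ minimize the Lagrangian at $\lambda\ge0$. This Lagrangian is $\mu$-strongly convex. By Hölder's inequality, the Lagrangian at $(f,\lambda+\xi)$ is therefore at least

$$
g(\lambda)+\mathbb E_{\mathcal D}[\xi\,\ell(f_\lambda,\cdot)]+\frac\mu2\|f-f_\lambda\|^2-L\|\xi\|_q\|f-f_\lambda\|.
$$

The last two terms sum to at least $-\frac\kappa2\|\xi\|_q^2$. Apply this with $\lambda=\lambda^{(j-1)}$ and $\xi=\xi_j$. The linear term has conditional mean zero, and summing over $j$ completes the proof. ∎

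The bound $\hat\lambda\le16Mk$ follows from $\hat\gamma\le16$ and $w_k\le M$. We now analyze the three steps of the estimator.

**The threshold.** Let $\rho=\mathbb P(\widehat D(T)\ge\widehat V\mid\widehat V)$ for a fresh sample $T$. Call step 1 *successful* if $\widehat V\ge V_k$ and $\rho\ge1/8$.

If $\widehat V<V_k$, fewer than $m/4$ of the $m$ values reach $V_k$. By Hoeffding's inequality this has probability at most $e^{-m/8}$.

Next consider the half-line $F=\{v:\mathbb P(\widehat D(T)\ge v)<1/8\}$, which satisfies $\mathbb P(\widehat D(T)\in F)\le1/8$. If $\rho<1/8$, at least $m/4$ of the values lie in $F$. This has probability at most $e^{-m/32}$.

Whatever the outcome of step 1, we have $V_k\le B$, $g(\hat\lambda)\ge-B\|\hat\lambda\|_1$ and $\mathbb E[\|\hat\lambda\|_1\mid\widehat V]\le16M$. Failure therefore contributes at most $34BMe^{-m/32}\le CBM/m$ to $V_k-\mathbb Eg(\hat\lambda)$. From now on we condition on a successful step 1.

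**The mean multiplier.** By (5) and the optimality of $w^\star$, every $f\in\mathcal H$ satisfies

$$
\rho R(f)+\mathbb E_{\mathcal D}[\bar\lambda\,\ell(f,\cdot)]
=\mathbb E_T\Big[\mathbf 1\{\widehat D(T)\ge\widehat V\}\Big(R(f)+\sum_iw_i^\star(T)\ell(f,z_i)\Big)\Big]\ge\rho\widehat V. \tag{11}
$$

Hence $g(\bar\lambda/\rho)\ge V_k$.

**The normalization.** The function $\psi(a)=1/\max\{a,1/16\}$ is Lipschitz. For $\rho\ge1/8$ and $a\in[0,1]$,

$$
|\psi(a)-\psi(\rho)-\psi'(\rho)(a-\rho)|\le C(a-\rho)^2 .
$$

For $a\ge1/16$ this is Taylor's theorem. For $a<1/16$ the left side is bounded and $|a-\rho|\ge1/16$.

Since $\hat\rho$ has mean $\rho$ and variance at most $1/(4m)$, the mean $\gamma=\mathbb E\hat\gamma$ satisfies

$$
|\gamma-1/\rho|\le C/m,\qquad\operatorname{Var}\hat\gamma\le C/m.
$$

With $\|\bar\lambda\|_1\le M$, this gives $g(\gamma\bar\lambda)\ge V_k-CBM/m$.

**The fluctuations.** Set $\lambda^{(0)}=\gamma\bar\lambda$ and, for $0\le j\le m$,

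$$
\lambda^{(j+1)}=\frac{\hat\gamma}m\Big(\sum_{i\le j}\lambda_{Y_i}+(m-j)\bar\lambda\Big).
$$

This is a nonnegative martingale ending at $\hat\lambda$. Its first increment is $(\hat\gamma-\gamma)\bar\lambda$, and the others are $\hat\gamma(\lambda_{Y_j}-\bar\lambda)/m$. By (6) and Jensen's inequality, for every $p\in[2,\infty]$,

$$
\sum_j\mathbb E\|\xi_j\|_q^2\le CM^2k^{2/p}/m .
$$

Apply Lemma 4, using $p=2$ for its first inequality, and add the contribution of an unsuccessful step 1. We obtain

$$
V_k-\mathbb Eg(\hat\lambda)\le CBM\sqrt{k/m},
$$

and under Assumption 2,

$$
V_k-\mathbb Eg(\hat\lambda)\le C\big(BM+\kappa M^2k^{2/p}\big)/m .
$$

Lemma 1 and $m\ge N/(8k)$ give the stated bounds.

**An estimated objective.** Condition on $\widehat R$. Using it changes every value $\widehat D(T)$, and hence their median, by at most $\zeta_0$. Replacing $\widehat R$ by $R$ in (11) loses another $\zeta_0$, so $g(\bar\lambda/\rho)\ge V_k-2\zeta_0$. The remaining steps are unchanged, since Lemma 4 is applied to the true dual function $g$. ∎
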